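# Algorithms and Lower Bounds for Supervised Gradual Domain Adaptation without Temporal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled data often come from domains that drift slowly toward a target. Dong, Zhou, Wang and Zhao (2022) bounded the target error in this setting and suggested that its temporal structure gives an advantage over learning from multiple sources. We measure this advantage by shuffling the source domains. With $T$ domains of $n$ examples each, we show that a learner that knows neither the order nor the drift attains their rate at its best horizon, plus $O(\sqrt{\log T/n})$. The added term does not depend on the hypothesis class, and we prove that it cannot be improved. We then compare with all learners that know the order. For every Lipschitz class in fixed dimension under the hinge loss, the minimax risks with and without the order agree up to logarithmic factors and an additive $n^{-1/2}$. The computational advantage can be far larger. If noisy parities are hard to learn, there is a problem on which shuffling raises the error attainable in polynomial time from $o(1)$ to $1/2-o(1)$, although a small error remains statistically attainable.

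## 1 Introduction

Training data are often collected over a long period, during which their distribution changes. In supervised gradual domain adaptation, the learner receives $n$ labeled examples from each of the domains $P_1,\dots,P_T$ and must perform well on $P_T$. Consecutive domains are within Wasserstein distance $\Delta$. For a $\rho$-Lipschitz loss, Dong et al. (2022) bound the error by a complexity term that decreases with $nT$ and a drift term of order $T\rho\Delta$. They conclude that there is an optimal number of domains to use, and they suggest that the temporal structure is a benefit over multiple source domain adaptation.

Upper bounds alone cannot establish such a benefit. We therefore keep the trajectory and the data, and hide the order of the sources. This appears to be a severe loss. The useful domains may be a tiny minority, and for a rich hypothesis class, $n$ examples are too few to estimate the discrepancy between a source and the target.

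In this paper, we determine what is lost.

1. **The rate at the best horizon does not need the order.** It is attained from shuffled sources up to $O(\sqrt{\log T/n})$, for every class and every bounded Lipschitz loss (Theorem 1).
2. **No other use of the order helps much more.** For every Lipschitz class under the hinge loss, the shuffled minimax risk is at most the ordered minimax risk plus $n^{-1/2}$, up to the dimension and logarithms (Theorem 2).
3. **The added terms are necessary** (Theorems 2 and 3).
4. **The order can be essential for efficient learning**, under a standard hardness assumption (Theorem 4).

## 2 Related Work

**(Multiple source) domain adaptation.** Crammer et al. (2008) choose which sources to pool when their distances to the target are known. Estimating those distances, as in Konstantinov and Lampert (2019), adds the Rademacher complexity of a single sample to the bound. Mansour et al. (2021) select source weights on target data, at a cost of order $\sqrt{T/n}$ up to logarithms. Their target may be any mixture of the sources, whereas we need some sources to be individually close to it.

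Hanneke and Kpotufe (2022) is the closest work in spirit. For tasks that share an optimal classifier, they show that a ranking of the sources permits rates that are impossible without it. Their construction uses exponentially many sources in $n$. Chakraborty and Maity (2026) study the cost of unknown source biases in parameter estimation.

**Learning from untrusted batches.** Qiao and Valiant (2018) and Jain and Orlitsky (2020) obtain dimension-free additive terms when most batches are good. List-decodable learning (Charikar et al., 2017; Das et al., 2023) allows a good minority, with sample requirements polynomial in the inverse of its fraction. These works allow adversarial batches. Ours are independent, and the fraction of useful ones enters only through $\log T$.

**Gradual domain adaptation and drift.** With known order, rates under drift were studied by Barve and Long (1997) and Mohri and Muñoz Medina (2012). Mazzetto and Upfal (2023) adapt to unknown drift, Keehan et al. (2025) optimize weights under Wasserstein drift, and Dorn et al. (2026) give different clients different windows. Chen and Chao (2021) and Warren et al. (2025) aim to recover a missing order. Our procedure does not recover it.

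## 3 Preliminaries

Examples lie in $\mathcal X\times\mathcal Y$, with metric $\|x-x'\|+\|y-y'\|$. Fix $n,T\ge3$, $\Delta>0$ and $p\in[1,\infty]$. The letter $C$ denotes absolute constants. We assume that function classes are separable, so that suprema are measurable, and that empirical minimizers exist. The following two assumptions are those of Dong et al.

**Assumption 3.1.** $W_p(P_t,P_{t+1})\le\Delta$ for $1\le t<T$.

**Assumption 3.2.** Every $f$ in the loss class $\mathcal F=\{\ell_h:h\in\mathcal H\}$ is $\rho$-Lipschitz and satisfies $\|f\|_\infty\le M$.

Write $Pf=\int f\,dP$ and $\|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-Qf|$. As Dong et al. observe, Kantorovich–Rubinstein duality and $W_1\le W_p$ give

$$\|P_t-P_T\|_{\mathcal F}\le (T-t)\rho\Delta. \tag{1}$$

As in their main theorem, each $P_t$, including the target, supplies a sample $S_t$ of $n$ examples. We take all examples to be independent.

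**Definition 3.1 (Ordered and shuffled learners).** An *ordered* learner receives $(S_1,\dots,S_T)$. A *shuffled* learner receives $S_T$, marked as the target, and the other samples in an unknown order that is fixed before they are drawn. Both output some $\hat h\in\mathcal H$. We denote by $\mathcal E^{\rm ord}$ and $\mathcal E^{\rm shuf}$ the minimax values of
$$\mathbb E\,P_T\ell_{\hat h}-\inf_{h\in\mathcal H}P_T\ell_h,$$
where the worst case is over trajectories satisfying Assumption 3.1 and, for $\mathcal E^{\rm shuf}$, over orders.

**Definition 3.2 (Rademacher complexity).** With independent uniform signs $\sigma_i$,
$$\mathfrak R_m(\mathcal F)=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(z_i)\Big|.$$

To compare minimax risks class by class, we use a more specific setting.

**Assumption 3.3.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most 1 in some norm, and $\mathcal Y=\{\pm1\}$. The class $\mathcal H$ is a uniformly closed set of 1-Lipschitz functions $\mathcal X\to[-1,1]$. The loss is the hinge loss, which here equals $1-yh(x)$.

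This implies Assumption 3.2 with $\rho=1$ and $M=2$.

## 4 Theoretical Results

We first describe the shuffled learner. It treats every subset of the samples as a candidate, and lets all the samples shorten the list of candidates before a final test on the target.

> **Procedure 1.** Split each $S_t$ into disjoint parts $S_t',S_t'',S_t'''$ of size $n_0=\lfloor n/3\rfloor$.
>
> 1. A *candidate* is a nonempty set $A$ of samples. Let $Q_A$ be the empirical measure of their pooled first parts. For each pair of candidates, fix a *witness* $f_{AB}\in\mathcal F$ with $|Q_Af_{AB}-Q_Bf_{AB}|\ge\frac12\|Q_A-Q_B\|_{\mathcal F}$.
> 2. For a list $\Lambda$ of candidates and a sample $S$ with empirical measure $\hat S$, let $\mathrm{Select}(\Lambda,S)$ be the $A\in\Lambda$ that minimizes $\max_{B,B'\in\Lambda}|Q_Af_{BB'}-\hat Sf_{BB'}|$. Break ties by a fixed order on candidates.
> 3. Set $m=32T^3$ and $\pi(A)=1/\big(T\binom T{|A|}\big)$. Go through the $T$ samples as received. At $S_t$, let $\pi^+$ be the law of $\mathrm{Select}(\Lambda,S_t'')$ for $\Lambda\sim\pi^{\otimes m}$, with the data held fixed. Update $\pi\leftarrow(1-\frac1T)\pi+\frac1T\pi^+$.
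> 4. Around each candidate, take the smallest closed ball of $\pi$-mass at least $1/(8m)$, in the distance $\|Q_A-Q_B\|_{\mathcal F}$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. Let $\Lambda^*$ be the list of kept centers.
> 5. Output $\hat P=Q_A$ for $A=\mathrm{Select}(\Lambda^*,S_T''')$.

Step 2 is the minimum distance rule of Yatracos (1985). The update in Step 3 resembles the recursion of Newton (2002) and the mixing of past posteriors of Bousquet and Warmuth (2002), with a selection rule in place of Bayes' rule.

**Theorem 1.** *Let $\mathcal F$ be any class bounded by $M$, and let $P_1,\dots,P_T$ be arbitrary. Then*
$$\mathbb E\|\hat P-P_T\|_{\mathcal F}\le C\min_{\emptyset\ne G\subseteq[T]}\Big\{\mathfrak R_{n|G|}(\mathcal F)+\max_{t\in G}\|P_t-P_T\|_{\mathcal F}\Big\}+CM\sqrt{\frac{\log T}n}.$$
*In particular, under Assumptions 3.1 and 3.2, both $\mathbb E\|\hat P-P_T\|_{\mathcal F}$ and the expected excess risk of a minimizer of $\hat P\ell_h$ are at most*
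$$C\underbrace{\min_{1\le\tau\le T}\big\{\mathfrak R_{n\tau}(\mathcal F)+(\tau-1)\rho\Delta\big\}}_{E_1}+C\underbrace{M\sqrt{\frac{\log T}n}}_{E_2}. \tag{2}$$

**Remark 4.1.** The term $E_1$ is the trade-off of Dong et al. at its best horizon, with the classical complexity in place of the sequential one. Procedure 1 attains it without knowing $\Delta$, the horizon, or which samples are recent.

An ordered learner need not commit to one horizon, and could use the time stamps in any way. The next theorem covers all such learners. Let
$$\kappa=\tfrac12\max_{h,h'\in\mathcal H}\ \max_{x,x'\in\mathcal X}\big[(h-h')(x)-(h-h')(x')\big],$$
which is positive unless all hypotheses differ by constants.

**Theorem 2.** *Under Assumption 3.3, for every $\mathcal H,n,T,\Delta$ and $p$,*
$$\max\Big\{\mathcal E^{\rm ord},\ \frac\kappa{48}\min\{n^{-1/2},T\Delta\}\Big\}\le\mathcal E^{\rm shuf}\le C\,d\,\log^{7/2}(nT)\,\big(\mathcal E^{\rm ord}+n^{-1/2}\big).$$

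**Remark 4.2.** Fix a class with $\kappa>0$, and suppose that $T\Delta\ge n^{-1/2}$. Then $\mathcal E^{\rm shuf}$ has the order of $\mathcal E^{\rm ord}+n^{-1/2}$, up to logarithms. So the order improves the rate polynomially exactly when it permits an error polynomially below $n^{-1/2}$.

The logarithm in $E_2$ is also necessary.

**Theorem 3.** *Let $N\le n\le2^N$, $T=4^N+1$ and $\Delta=2^{-N}$. There is a class of $2^N$ hypotheses satisfying Assumption 3.3 such that, for every $p$,*
$$\mathcal E^{\rm shuf}\ge\frac1{48}\sqrt{\frac Nn},\qquad\text{while}\qquad \max\{\mathcal E^{\rm ord},E_1\}\le C\,2^{-N/6}\sqrt{\frac Nn}.$$

Procedure 1 is not efficient, and our last result shows that this is unavoidable under a standard assumption (Blum et al., 1993). The assumption $\mathrm{LPN}_\eta$ concerns examples $(x,\langle s,x\rangle+e)$ over $\mathbb F_2$. Here $s\in\mathbb F_2^D$ is a uniform secret, and each example has a fresh uniform $x$ and fresh noise $e\sim\mathrm{Bernoulli}(\eta)$. It states that no $\mathrm{poly}(D)$-time algorithm distinguishes such examples from uniform ones with constant advantage.

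**Theorem 4.** *Let $\mathcal X=\{0,1\}^D$ with the sup norm, let $\mathcal H$ be the $\pm1$-valued parities, and use the zero-one loss and $p=1$. Let $1/D\le\eta\le1/4$, $n=\lceil\eta^{-1}\log D\rceil$, $\Delta=1/(nD^5)$ and $T=nD^8+1$. Consider the trajectories satisfying Assumption 3.1 whose target is labeled by a parity.*

1. *A polynomial-time ordered learner has expected error at most $2/D$ on all of them.*
2. *A shuffled learner has expected error at most $C\sqrt\eta$ on all of them.*
3. *Under $\mathrm{LPN}_\eta$, for any constant $c$, no polynomial-time shuffled learner has expected error at most $\frac12-D^{-c}$ on all of them, even if it may output an arbitrary circuit.*

**Comparison with multiple source domain adaptation.** Suppose that $\mathfrak R_m(\mathcal F)\asymp\min\{1,\sqrt{V/m}\}$ and $M=\rho=1$. Estimating discrepancies adds $\sqrt{V/n}$ to the error bound. Selecting a set of $\tau$ sources on the target sample adds $\sqrt{\tau\log T/n}$. Theorem 1 removes both $V$ and $\tau$ from the added term. For example, let $V=n^2$, $\Delta=n^{-5/2}$ and $T=n^{10}$. Both earlier approaches give bounds of constant order for every $\tau$, while (2) with $\tau=n^2$ gives $O(\sqrt{\log n/n})$. The pooled domains then form a fraction $n^{-8}$ of the whole.

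The complete proofs are in the appendix. We outline the first two here.

*Proof Sketch.* Call a list *$\lambda$-accurate for $S$* if $|\hat Sf_{BB'}-P_Tf_{BB'}|\le\lambda$ for all $B,B'$ in it. We use the usual guarantee for minimum distance selection.

**Lemma 4.1.** *If $\Lambda$ is $\lambda$-accurate for $S$ and contains some $A$ with $\|Q_A-P_T\|_{\mathcal F}\le\lambda$, then $W=\mathrm{Select}(\Lambda,S)$ satisfies $\|Q_W-P_T\|_{\mathcal F}\le9\lambda$.*

The best set $G$ starts with weight at least $T^{-|G|-1}$. While little weight lies near $P_T$, each sample in $G$ multiplies the weight of $G$ by $8T^2$. All other samples together cost a factor of at most 4. Weights cannot exceed 1, so an inverse polynomial amount of weight must gather near $P_T$. The target then chooses from only polynomially many candidates.

For Theorem 2, a lower bound on $\mathcal E^{\rm ord}$ limits how rich the increments of $\mathcal H$ can be at each distance. This lets us split each hypothesis into a few pieces, each of which can be estimated accurately from its own horizon. We apply Theorem 1 to every piece. $\square$

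## 5 Insights for Practice

**When time stamps carry information.** In the setting of Theorem 2, their statistical value is confined, up to the stated factors, to errors below $n^{-1/2}$. This regime arises when the domains are numerous and small and the drift is slow.

**Testing sources jointly.** A source can be too small to reveal its discrepancy from the target and still help to choose among pooled estimates. Procedure 1 uses the sources as validation data in this way, which explains why it needs so little from the target.

## 6 Conclusion

We determined how much the temporal order contributes to supervised gradual domain adaptation. Relative to the best horizon, its statistical value is an additive $\sqrt{\log T/n}$, and this is sharp. Its computational value can be the difference between learning and guessing. Our results assume independent samples, and Theorem 4(3) is conditional. We do not know whether the factor $d\log^{7/2}(nT)$ in Theorem 2 can be replaced by a constant.

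## Appendix A. Proof of Lemma 4.1

The objective in Step 2 is at most $2\lambda$ at $A$, and hence also at $W$. Thus $|Q_Wf_{WA}-Q_Af_{WA}|\le4\lambda$. By the choice of witness, $\|Q_W-Q_A\|_{\mathcal F}\le8\lambda$, and the triangle inequality gives the claim. $\square$

## Appendix B. Proof of Theorem 1

Fix $G$, and let $\tau=|G|$ and $\beta=\max_{t\in G}\|P_t-P_T\|_{\mathcal F}$. Condition on the first parts, which fixes all $Q_A$ and all witnesses. For $u>0$, set
$$\xi=\frac{e^{-u}}{72Tm^2},\qquad \lambda=\|Q_G-P_T\|_{\mathcal F}+\beta+M\sqrt{\frac{2\log(1/\xi)}{n_0}}.$$
By Hoeffding's inequality, a fixed list of $k$ candidates fails to be $\lambda$-accurate for $n_0$ fresh examples from $P_t$, $t\in G$, with probability at most $2k^2\xi$.

**A good event.** Consider the round that processes $S_t$, for $t\in G$. The current $\pi$ is independent of $S_t''$. By Fubini's theorem and Markov's inequality, the following holds with probability at least $1-8m^2\xi$:

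$(*)$ The list consisting of $G$ and $m-1$ independent draws from $\pi$ is $\lambda$-accurate for $S_t''$ with probability at least $3/4$ over the draws.

The balls kept in Step 4 are disjoint, so $|\Lambda^*|\le8m$. The list $\Lambda^*$ is independent of $S_T'''$, and is therefore $\lambda$-accurate for it with probability at least $1-128m^2\xi$. All these events hold together with probability at least $1-(8T+128)m^2\xi\ge1-e^{-u}$. Assume that they do.

**Weight gathers near the target.** Let $\mathcal N=\{A:\|Q_A-P_T\|_{\mathcal F}\le9\lambda\}$, so that $G\in\mathcal N$. Suppose that $\pi(\mathcal N)\le1/(2m)$ at the start of a round with $t\in G$. Then $m-1$ draws from $\pi$ all avoid $\mathcal N$ with probability at least $1/2$. By $(*)$, with probability at least $1/4$ they avoid $\mathcal N$ and also form a $\lambda$-accurate list with $G$. In that case Lemma 4.1 forces the selected candidate to be $G$.

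There are $m$ positions at which $G$ can be the only member of $\mathcal N$ in the list, and these events are disjoint. Hence $\pi^+(G)\ge m\pi(G)/4$. The update therefore multiplies $\pi(G)$ by at least $m/(4T)=8T^2$.

Every round multiplies every weight by at least $1-1/T$, and $(1-1/T)^T\ge1/4$. If $\pi(\mathcal N)\le1/(2m)$ held at the start of all $\tau$ rounds in $G$, the final weight of $G$ would be at least
$$\tfrac14\,T^{-\tau-1}(8T^2)^\tau\ge2,$$
which is impossible. So $\pi(\mathcal N)>1/(2m)$ at some time, and $\pi(\mathcal N)\ge1/(8m)$ at the end.

**The final selection.** The set $\mathcal N$ lies within distance $10\lambda$ of $G$, so the ball of $G$ in Step 4 has radius at most $10\lambda$. This ball is either kept or meets a kept ball of no larger radius. Thus $\Lambda^*$ contains some $B$ with $\|Q_B-P_T\|_{\mathcal F}\le21\lambda$. Lemma 4.1, applied with $21\lambda$, gives $\|\hat P-P_T\|_{\mathcal F}\le189\lambda$.

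The procedure does not depend on $u$. Integrating the tail bound and removing the conditioning, we obtain
$$\mathbb E\|\hat P-P_T\|_{\mathcal F}\le189\big(\mathbb E\|Q_G-P_T\|_{\mathcal F}+\beta\big)+CM\sqrt{\log T/n}.$$
Symmetrization gives $\mathbb E\|Q_G-P_T\|_{\mathcal F}\le2\mathfrak R_{n_0\tau}(\mathcal F)+\beta$. Since $k\mathfrak R_k$ is nondecreasing in $k$ and $n\le5n_0$, we have $\mathfrak R_{n_0\tau}\le5\mathfrak R_{n\tau}$. This proves the first claim.

For (2), take $G=\{T-\tau+1,\dots,T\}$ and use (1). The excess risk of a minimizer of $\hat P\ell_h$ is at most $2\|\hat P-P_T\|_{\mathcal F}$. $\square$

## Appendix C. Proofs of Theorems 2 and 3

For $0<r\le1$, let $\mathcal X_r^2=\{(x,x')\in\mathcal X^2:\|x-x'\|\le r\}$. Write $\partial h(x,x')=h(x)-h(x')$, and define
$$\mathfrak I_N(r)=\max_{(x_i,x_i')\in\mathcal X_r^2}\mathbb E\max_{h\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_i\,\partial h(x_i,x_i').$$
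The maxima exist by compactness, and $\mathfrak I_1(1)=\kappa$. Call $N$ *regular for $r$* if $\sqrt k\,\mathfrak I_k(r)\le\sqrt N\,\mathfrak I_N(r)$ for all $k\le N$.

### C.1 A family of domains

Fix $N$ pairs attaining $\mathfrak I_N(r)$, and abbreviate $\partial_ih=\partial h(x_i,x_i')$. For $v\in[-\frac12,\frac12]^N$, define $P^v$ as follows. Draw $i\in[N]$, $Y\in\{\pm1\}$ and $U\in[-1,2]$ independently and uniformly, and set
$$X=x_i'+\mathrm{clip}_{[0,1]}(U+Yv_i)\,(x_i-x_i').$$
Given $i$ and $Y$, the clipped variable has mass $(1-Yv_i)/3$ at 0, mass $(1+Yv_i)/3$ at 1, and density $1/3$ in between. Coupling through $(i,Y,U)$ and computing directly, we get
$$W_\infty(P^v,P^{v'})\le r\|v-v'\|_\infty,\qquad P^v\ell_h=1-\frac1{3N}\sum_iv_i\,\partial_ih. \tag{3}$$

The next lemma is a variant of Assouad's argument.

**Lemma C.1.** *Let $N$ be regular for $r$, and let $\sigma$ be uniform on $\{\pm1\}^N$. Let $0\le b_1,\dots,b_K\le b\le1/8$ with $nKb^2\le N/32$. Suppose that a learner sees $n$ examples from each $P^{b_k\sigma}$, and otherwise only data independent of these examples and of $\sigma$. Then its expected excess risk on $P^{b\sigma}$ is at least $b\,\mathfrak I_N(r)/6$.*

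*Proof.* Reveal the index $i$ of every example, and condition on these indices, which are independent of $\sigma$. Given $\sigma$, the groups of examples with different indices are independent, and group $i$ has a law $\mu_i^{\sigma_i}$.

An example with amplitude $w\le b$ contributes at most $\frac{2w}3\log\frac{1+w}{1-w}\le4b^2$ to $\mathrm{KL}(\mu_i^+\|\mu_i^-)$. Averaged over the indices, this divergence is at most $4nKb^2/N\le1/8$. By the inequalities of Pinsker and Jensen, $q_i=\mathrm{TV}(\mu_i^+,\mu_i^-)$ has mean at most $1/4$.

Write $\mu_i^\pm=(1-q_i)\mu_i^0+q_i\nu_i^\pm$ for probability measures $\mu_i^0,\nu_i^\pm$. The data can then be simulated from the indices, a random set $R$, and $(\sigma_i)_{i\in R}$. Here the indices and $R$ are independent of $\sigma$, and $\mathbb E|R|\le N/4$. The signs outside $R$ are conditionally uniform given the output. By regularity,
$$\mathbb E\sum_i\sigma_i\partial_i\hat h=\mathbb E\sum_{i\in R}\sigma_i\partial_i\hat h\le\mathbb E\big[|R|\,\mathfrak I_{|R|}(r)\big]\le\mathfrak I_N(r)\,\mathbb E\sqrt{N|R|}\le\tfrac12N\,\mathfrak I_N(r),$$
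where an empty $R$ contributes zero. The best hypothesis attains $N\mathfrak I_N(r)$ on average. The claim follows from (3). $\square$

### C.2 Lower bounds for shuffled learners

**Lemma C.2.** *Let $N$ be regular for $r=1$, let $0<b\le\frac18\min\{1,\sqrt{N/n}\}$, and suppose that $2^N\lceil2b/\Delta\rceil\le T-1$. Then $\mathcal E^{\rm shuf}\ge b\,\mathfrak I_N(1)/6$.*

*Proof.* Join the $2^N$ points $b\sigma$ into a cycle by line segments, and divide each segment into $\lceil2b/\Delta\rceil$ equal steps. Repeat points to obtain a cycle of exactly $T-1$ domains $P^v$. By (3), consecutive domains are within $\Delta$ in $W_\infty$.

For each $\sigma$, some rotation of the cycle ends at $P^{b\sigma}$. Appending $P^{b\sigma}$ as the target gives a valid trajectory. Present the sources in the original order of the cycle, whatever $\sigma$ is. They are then independent of $\sigma$, and Lemma C.1 applies with $K=1$. $\square$

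*Proof of the lower bound in Theorem 2.* Clearly $\mathcal E^{\rm shuf}\ge\mathcal E^{\rm ord}$. Apply Lemma C.2 with $N=1$ and $b=\frac18\min\{n^{-1/2},T\Delta\}$. Its last condition holds because $2\lceil T/4\rceil\le T-1$ for $T\ge3$. $\square$

*Proof of Theorem 3.* Let $\mathcal X=[0,1]^{2^N}$ with the sup norm, and let $\mathcal H$ consist of the coordinate functions. Index the coordinates by $s\in\{\pm1\}^N$. Let the $s$-th coordinates of $x_i$ and $x_i'$ be $(1+s_i)/2$ and $(1-s_i)/2$. These pairs show that $\mathfrak I_k(1)=1$ for $k\le N$, so $N$ is regular. Lemma C.2 with $b=\frac18\sqrt{N/n}$ gives the lower bound.

Empirical risk minimization on the last $\tau$ samples shows that $\mathcal E^{\rm ord}\le4E_1$. Take $\tau=\lceil2^{N/3}\rceil$. Massart's finite class bound gives $E_1\le C2^{-N/6}\sqrt{N/n}+2^{-2N/3}$, and $2^{-2N/3}\le2^{-N/6}n^{-1/2}$ because $n\le2^N$. $\square$

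### C.3 The upper bound in Theorem 2

Let $L=\log(nT)$ and
$$a(N,r)=\min\Big\{1,\ \min_{1\le\tau\le T}\Big[\sqrt{\tfrac N{n\tau}}+\tfrac{(\tau-1)\Delta}r\Big]\Big\}.$$
Then $a(N,r)/\sqrt N$ is nonincreasing in $N$, and $a(N,r)\le a(N,r/2)\le2a(N,r)$. Also, $a(N,r)=1$ for $N\ge nT$.

**Step 1: a lower bound for ordered learners.** We claim that, for all $N$ and $r$,
$$\mathfrak I_N(r)\,a(N,r)\le48\,\mathcal E^{\rm ord}. \tag{4}$$
Replacing $N$ by a maximizer of $\sqrt k\,\mathfrak I_k(r)$ over $k\le N$ does not decrease the left side. So we may assume that $N$ is regular.

Let $b=a(N,r)/8$, $b_t=(b-(T-t)\Delta/r)_+$ and $P_t=P^{b_t\sigma}$. This trajectory is valid by (3). If $K$ of the $b_t$ are positive, then $(K-1)\Delta/r<b$. Hence $8b\le\sqrt{N/(nK)}+b$, which gives $nKb^2\le N/49$. Lemma C.1 proves (4).

**Step 2: covering the increments.** Put $\varepsilon=48\mathcal E^{\rm ord}+n^{-1/2}$. For $0\le i\le I=\lceil\log_2(nT)\rceil$ and $0\le j\le J=\lceil\log_2\sqrt n\rceil$, let
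$$r_j=2^{-j},\qquad\gamma_{ij}=\varepsilon/a(2^i,r_j)\ \ge\ \varepsilon\ \ge\ r_J.$$
If the class $\{\partial h\}$ were to $\gamma_{ij}$-shatter $2^i$ pairs in $\mathcal X_{r_j}^2$, then $\mathfrak I_{2^i}(r_j)\ge\gamma_{ij}$, contradicting (4). So its fat-shattering dimension at scale $\gamma_{ij}$ is less than $2^i$.

We use the following bound (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). A class of $[-1,1]$-valued functions on $k$ points, with fat-shattering dimension at most $V$ at scale $\gamma\le1$, has a $4\gamma$-cover in the sup norm of log-size at most $CV\log^2(2k/\gamma)$. If $V=0$ or $\gamma>1$, one function suffices.

Apply this on an $r_J$-net of $\mathcal X_{r_j}^2$, in the maximum of the two coordinate distances, of size at most $(3/r_J)^{2d}$. This partitions $\mathcal H$ into cells. Each $\partial(h-h')$ is 4-Lipschitz, so two members of one cell satisfy
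$$|\partial(h-h')|\le8\gamma_{ij}+4r_J\le12\gamma_{ij}\quad\text{on }\mathcal X_{r_j}^2. \tag{5}$$
For each $i$, take the common refinement of these partitions over $j$. It has at most $\exp(C2^id^2L^3)$ cells, and only one when $i=0$. Let $h_i\in\mathcal H$ be a fixed representative of the cell of $h$.

**Step 3: splitting a hypothesis.** Fix $x_0\in\mathcal X$. For $i\ge1$, let $g=h_i-h_{i-1}$ and $\omega_j=30\gamma_{ij}$. By (5) and $\gamma_{i-1,j}\le\sqrt2\gamma_{ij}$, we have $|\partial g|\le\omega_j$ on $\mathcal X_{r_j}^2$. Subdividing segments in the convex set $\mathcal X$ gives $|g(x)-g(x')|\le\omega_j(1+\|x-x'\|/r_j)$ for all $x,x'$. Therefore the inf-convolution
$$g_j(x)=\min_{x'\in\mathcal X}\big\{g(x')+(\omega_j/r_j)\|x-x'\|\big\}$$
is $(\omega_j/r_j)$-Lipschitz and satisfies $g-\omega_j\le g_j\le g$ and $|g_j|\le2$. Also $g_J=g$, because $g$ is 2-Lipschitz and $\omega_J/r_J\ge2$.

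Set $v_{i0}^h=g_0-g(x_0)$ and $v_{ij}^h=g_j-g_{j-1}$ for $j\ge1$. Since $\omega_j\le\omega_{j-1}\le2\omega_j$,
$$\|v_{ij}^h\|_\infty\le\min\{4,60\gamma_{ij}\},\qquad\mathrm{Lip}(v_{ij}^h)\le60\gamma_{ij}/r_j. \tag{6}$$
Telescoping gives
$$h=h_0+c_h+\sum_{i=1}^I\sum_{j=0}^Jv_{ij}^h+w_h. \tag{7}$$
Here $h_0$ does not depend on $h$, and $c_h=(h-h_0)(x_0)\in[-2,2]$. The remainder $w_h=\partial(h-h_I)(\cdot,x_0)$ satisfies $\|w_h\|_\infty\le12\gamma_{I0}=12\varepsilon$.

**Step 4: estimating the pieces.** Let $\mathcal F_{ij}=\{(x,y)\mapsto yv_{ij}^h(x):h\in\mathcal H\}$. Its members depend only on $(h_i,h_{i-1})$, so $\log|\mathcal F_{ij}|\le C2^id^2L^3$. They also satisfy both bounds in (6).

If $a(2^i,r_j)=1$, estimate their target means by zero, with error at most $60\varepsilon$. Otherwise run Procedure 1 on $\mathcal F_{ij}$. By (2) and Massart's bound, the expected uniform error is at most
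$$CdL^{3/2}\gamma_{ij}\,a(2^i,r_j)+C\sqrt{\log T/n}\le CdL^{3/2}\varepsilon.$$
Estimate the target mean of $Y$ from $S_T$, with expected error at most $n^{-1/2}$.

There are $O(L^2)$ pieces. By (7), we have estimated $\mathbb E_{P_T}[Y(h-h_0)(X)]$ uniformly over $h$, with expected error at most $CdL^{7/2}\varepsilon$. This quantity equals $P_T\ell_{h_0}-P_T\ell_h$. An $\varepsilon$-maximizer of the estimate therefore has expected excess risk at most $CdL^{7/2}\varepsilon$. The learner never uses the order of the sources. $\square$

## Appendix D. Proof of Theorem 4

Distinct examples are at distance at least 1. Hence total variation is at most $W_1$, and Assumption 3.2 holds with $\rho=M=1$.

**Part 1.** Pool the last $\tau=D^2$ samples and find a consistent parity by Gaussian elimination. If there is none, output any parity. The pooled sample is within total variation $n\tau^2\Delta=1/D$ of an i.i.d. target sample. On such a sample, the output errs on a new point only if that point lies outside the span of the others. By exchangeability, this has probability at most $D/(n\tau+1)\le1/D$.

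**Part 2.** Apply (2) with $\tau=D^2$. We have $\log|\mathcal H|\le D$ and $\log T\le C\log D$, so every term is at most $C\sqrt\eta$.

**Part 3.** We convert independent label noise into noise that affects whole batches. Parity problems with dependent noise inside batches are also studied by Golowich et al. (2024).

Identify the labels with $\mathbb F_2$. For $u\in[0,1]$, let $P^{(u)}$ have uniform $x$ and label $\langle s,x\rangle$, flipped with probability $(1-u)/2$. Then $W_1(P^{(u)},P^{(u')})\le|u-u'|$.

Write $n$ LPN examples as $(A,As+e)$ with $A\in\mathbb F_2^{n\times D}$. Multiply both components by a uniformly random invertible matrix $B\in\mathbb F_2^{n\times n}$. The matrix $BA$ is uniform and independent of $(B,e)$. The vector $Be$ is zero with probability $(1-\eta)^n$, and is otherwise uniform among nonzero vectors. Its law is therefore $\alpha\delta_0+(1-\alpha)\mathrm{Unif}(\mathbb F_2^n)$, where, for large $D$,
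$$\alpha\ge(1-\eta)^n-2^{-n}\ge e^{-1/3}D^{-4/3}-D^{-4\log2}\ge D^{-2}.$$
Now flip each label independently with probability $(1-u)/2$. Conditionally on a hidden coin, the result is an i.i.d. sample from $P^{(u)}$, which happens with probability $\alpha$, or an i.i.d. sample from $P^{(0)}$.

Generate $D^3$ such batches for each $u\in\{\Delta,2\Delta,\dots,1\}$. These are the $T-1$ sources. Use $n$ further LPN examples as the target sample.

With probability at least $1-e^{-D}/\Delta\ge1/2$, every level $u$ has a batch from $P^{(u)}$. Independently, the target sample is noise-free with probability at least $D^{-2}$. Condition on both events and on all the coins. Sorting the sources by their actual level gives a trajectory that satisfies Assumption 3.1 and ends at the target $P^{(1)}$. The input is thus a valid shuffled instance.

Suppose that a polynomial-time shuffled learner has expected error at most $\frac12-\gamma$ on valid instances, where $\gamma=D^{-c}$. On such an instance, its error is at most $\frac12-\frac\gamma2$ with probability at least $\gamma$. So with probability at least $\gamma D^{-2}/2$, one run of the construction yields a circuit that predicts fresh LPN labels with accuracy at least
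$$\tfrac12+(1-2\eta)\tfrac\gamma2\ge\tfrac12+\tfrac\gamma4.$$
If the examples are uniform, every circuit has accuracy exactly $\frac12$ on fresh ones. Repeat the construction polynomially many times, stopping the learner at its time bound, and test each output on polynomially many fresh examples. By Hoeffding's inequality, this distinguishes the two cases with probability $1-o(1)$, contradicting $\mathrm{LPN}_\eta$. $\square$
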